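# The Exact Rate for Every Regularized Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a regularized stochastic convex objective can be minimized from $n$ samples, for every convex regularizer and every norm. The rate is given by second differences of the conjugate of the regularizer. Our upper and lower bounds hold with high probability, and they match up to numeric factors in the rate and in the Lipschitz constant.

Three consequences follow. Strong convexity of the regularizer is necessary for the familiar $1/(\lambda n)$ guarantee. Linear structure in the loss is unnecessary, even when only the population objective is strongly convex and the norm is unknown. Finally, a class of predictors admits regularizers with the $1/n$ guarantee exactly when it can be learned online with $\sqrt T$ regret. For binary classes, the best constant in this i.i.d. rate is proportional to the Littlestone dimension.

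## 1 Introduction

Our subject is the minimization, over a convex set $\mathbf W$, of

$$F(w)=\mathbb E_\theta[f(w;\theta)],\qquad f(w;\theta)=\ell(w;\theta)+r(w), \tag{1}$$

where the loss $\ell$ is convex and $L$-Lipschitz in $w$ and $r$ is a regularizer. The learner receives an i.i.d. sample $\theta_1,\dots,\theta_n$. We write $\hat F$ for the empirical average of $f$, and $w^\star$ and $\hat w$ for minimizers of $F$ and $\hat F$.

Sridharan, Srebro and Shalev-Shwartz [1] studied the case where $\ell$ depends on $w$ through one linear functional and $F$ is $\lambda$-strongly convex. They proved that for $a\in(0,1]$, with probability $1-\delta$, every $w$ satisfies

$$F(w)-F(w^\star)\le(1+a)\big(\hat F(w)-\hat F(\hat w)\big)+O\!\left(\frac{L^2\log(1/\delta)}{a\lambda n}\right). \tag{2}$$

They presented (2) as a statistical analogue of logarithmic regret in online learning [2].

This gives a sufficient condition for a fast rate. It does not say what the rate is for other regularizers, such as $\|w\|_1^2$, whether its two assumptions are needed, or whether the link to online learning is more than an analogy.

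We answer all three questions. Section 2 defines a quantity $\Psi$, computed from $r$ alone, that governs the problem. No learner can improve on $\Psi$, even for linear losses. For generalized linear losses, (2) holds with remainder $\Psi$. For arbitrary convex losses (2) is false, but the same guarantee holds for the average of any approximate solver over half-samples. Section 3 then optimizes over the regularizer. Although the data are i.i.d., the answer depends on the adversarial online complexity of $\mathbf W$.

All constants hidden by $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 2 Main Result

Let $\mathbf W$ be a closed convex subset of a separable reflexive Banach space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. This includes every finite-dimensional normed space. Losses and learners are assumed measurable, and losses integrable. Throughout,

$$\delta\in(0,\tfrac1{20}],\qquad u=\log(2/\delta),\qquad n\ge\max\{8,u\},\qquad s=\sqrt{u/n},$$

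and $\sigma_1,\sigma_2,\dots$ are independent uniform signs.

**Regularizers** The function $r:\mathbf W\to\mathbb R$ is convex and lower semicontinuous. If $\mathbf W$ is unbounded, we assume $r(w)/\|w\|\to\infty$ as $\|w\|\to\infty$. Minimizers then exist, and the conjugate $r^*(v)=\sup_{w\in\mathbf W}\{\langle v,w\rangle-r(w)\}$ is bounded on bounded sets.

**Losses** Each $\ell(\cdot;\theta)$ is convex and $L$-Lipschitz. Such a function extends from $\mathbf W$ to the whole space with the same properties, and we use this extension. A loss is *generalized linear* if it equals $\tilde\ell(\langle\phi(\theta),w\rangle;\theta)$, where $\tilde\ell(\cdot;\theta)$ is convex and 1-Lipschitz and $\|\phi(\theta)\|_*\le L$. It is *linear* if it equals $-\langle\phi(\theta),w\rangle$.

**Complexity** The second difference

$$\Phi_v(z)=\tfrac12\big[r^*(v+z)+r^*(v-z)\big]-r^*(v)$$

is even, convex and nonnegative in $z$. Writing $\xi_k=\frac1k\sum_{i\le k}\sigma_ig_i$, define

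$$J_k(L)=\sup_{\|v\|_*,\|g_i\|_*\le L}\mathbb E\,\Phi_v(\xi_k),\qquad \rho(\gamma;L)=\sup_{\|v\|_*\le L,\ \|z\|_*\le\gamma}\Phi_v(z),$$

$$\Psi(L)=J_n(L)+\rho(sL;L). \tag{3}$$

By symmetry, $\mathbb E\,\Phi_v(\xi_k)=\mathbb E\,r^*(v+\xi_k)-r^*(v)$.

**Learners** Let $M(L)$ be the infimum of all $\epsilon$ for which some learner has excess objective at most $\epsilon$, with probability at least $1-\delta$, under every distribution of $L$-Lipschitz *linear* losses. The learner may be randomized and may know $r$, $L$ and $\delta$.

A *solver* maps each sample of size $m=\lfloor n/2\rfloor$ to an $\epsilon_{\rm opt}$-minimizer of that sample's empirical objective. We take it to be deterministic and independent of the order of its input. Averaging over orders achieves the latter and preserves the accuracy. Its *half-sample average* $\bar w$ is the mean of its outputs on all $m$-element subsamples.

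**Theorem 1.** *There is a numeric constant $c>0$ such that the following hold for every regularizer $r$, every $L>0$ and every $a\in(0,1]$.*

*(i) $M(L)\ge\frac14\Psi(cL)$. Moreover, $M(L)\ge\rho(sL/4;L/4)$.*

*(ii) For generalized linear losses, with probability at least $1-\delta$, all $w\in\mathbf W$ satisfy*
$$F(w)-F(w^\star)\le(1+a)\big(\hat F(w)-\hat F(\hat w)\big)+a\,\Psi(8L/a).$$

*(iii) For arbitrary convex losses and any solver, with probability at least $1-\delta$,*
$$F(\bar w)-F(w^\star)\le(1+a)\,\epsilon_{\rm opt}+66\,a\,\Psi(108L/a).$$

*Parts (ii) and (iii) remain true when $\Psi$ is computed from the population objective $F$ in place of $r$.*

A numeric factor inside $\Psi$ amounts to a numeric change in the weight of the regularizer. If $r$ is homogeneous of degree $\kappa>1$, then $\Psi(tL)=t^{\kappa/(\kappa-1)}\Psi(L)$, and the factor comes out.

In general some such slack is unavoidable. Take $r(w)=L|w|$ on $[-1,1]$. Then $M(L)=0$, because $0$ is always optimal. But suppose $\phi=L$ with probability $1-1/n$ and $\phi=0$ otherwise. With probability at least $1/4$, the point $w=1$ is an empirical minimizer, and its excess is $L/n$.

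To apply the theorem we need three elementary facts. First, for every integer $b\ge1$,
$$\Phi_v(z)=\sum_{|j|<b}(b-|j|)\,\Phi_{v+jz/b}(z/b).$$
The weights add up to $b^2$, so

$$\rho(\gamma;L)\le\lceil\gamma/\gamma'\rceil^2\,\rho(\gamma';L+\gamma). \tag{4}$$

Second, by the duality between strong convexity and smoothness [3, Section 3.5], $r$ is $\lambda$-strongly convex if and only if $\Phi_v(z)\le\|z\|_*^2/(2\lambda)$ for all $v,z$. In that case, averaging over one sign at a time gives

$$\Psi(L)\le\frac{L^2(1+u)}{2\lambda n}. \tag{5}$$

Thus part (ii) contains (2) for convex losses.

Third, let $Z_i$ be i.i.d. symmetric variables with $\mathbb E|Z_i|\ge\alpha\ge0$. For convex $\varphi$, Jensen's inequality over the $|Z_i|$ gives

$$\mathbb E\,\varphi\Big(\sum_iZ_ig_i\Big)\ge\mathbb E\,\varphi\Big(\alpha\sum_i\sigma_ig_i\Big), \tag{6}$$

since the right side is nondecreasing in $\alpha\ge 0$. When $Z_i$ is a sum of $k$ signs, Khintchine's inequality allows $\alpha=\sqrt{k/2}$.

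Applying (5) to $F$ removes the linearity assumption from [1].

**Corollary 2.** *Suppose the losses are convex and $L$-Lipschitz and $F$ is $\lambda$-strongly convex. For any solver, with probability at least $1-\delta$,*
$$F(\bar w)-F(w^\star)\le(1+a)\,\epsilon_{\rm opt}+O\!\left(\frac{L^2\log(1/\delta)}{a\lambda n}\right).$$

The estimator does not use $\lambda$, $L$, $\delta$ or the norm, so the bound holds for whichever norm makes $L^2/\lambda$ smallest.

The averaging cannot be omitted. Following [4], take the Euclidean unit ball in dimension $2^n$, with $r=0$ and $\ell(w;\theta)=\frac12\sum_j\theta_jw_j^2$ for independent uniform bits $\theta_j$. Then $F(w)=\|w\|^2/4$. With probability above $1/2$, some coordinate is zero throughout the sample, and the corresponding basis vector is an empirical minimizer with excess $1/4$.

The other assumption, strong convexity, is necessary.

**Corollary 3.** *Fix $\delta$. Suppose that for each $L$ we have $M(L)\le L^2u/(\lambda n)$ for infinitely many $n$. Then $r$ is $(\lambda/32)$-strongly convex.*

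*Proof.* Given $v$ and $z$, take $L\ge4(\|v\|_*+\|z\|_*)$. By (4) and Theorem 1(i),
$$\Phi_v(z)\le\Big\lceil\frac{4\|z\|_*}{sL}\Big\rceil^2\,\frac{L^2s^2}{\lambda}$$
for arbitrarily small $s$. Hence $\Phi_v(z)\le16\|z\|_*^2/\lambda$. □

The bound of [1] for $\ell_p$ regularization diverges as $p\to1$. We can now give the true rate on the whole range, including the endpoint.

**Corollary 4.** *Let $r(w)=\frac\lambda2\|w\|_p^2$ on $(\mathbb R^d,\|\cdot\|_p)$, where $d\ge2$, $1\le p\le2$ and $1/p+1/q=1$. For linear, generalized linear and convex losses alike, the optimal accuracy at confidence $1-\delta$ is*
$$\Theta\!\left(\frac{L^2}{\lambda}\left[\min\Big\{1,\frac qn,\sqrt{\frac{\log d}n}\Big\}+\min\Big\{\frac{qu}n,\sqrt{\frac un}\Big\}\right]\right).$$

*Proof.* Here $r^*=\|\cdot\|_q^2/(2\lambda)$, so by homogeneity it suffices to evaluate the two terms of $\Psi(L)$.

The upper bounds involving $q$ hold because $r$ is $\lambda/(q-1)$-strongly convex. The others hold because $r^*$ is $2L/\lambda$-Lipschitz on the ball of radius $2L$, and $\mathbb E\|\xi_n\|_q\le L\min\{1,O(\sqrt{\log d/n})\}$.

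For the lower bounds, let $y$ be uniform on $\{\pm1\}^k$, let $X=\sum_by_b$, and let $0<\alpha\le1/k$. For $\beta\in[0,1]$, the density $\prod_b(1+\beta y_b)$ has $L_p$ norm at most $(1+\beta^2)^{k/q}$, by interpolation between $L_1$ and $L_2$. Hölder's inequality with $\beta=\min\{1,\alpha q/4\}$ gives
$$\|1+\alpha X\|_{L_q}\ge(1+\alpha\beta k)\,e^{-k\beta^2/q}\ge e^{\alpha\beta k/4}\ge1+\tfrac1{16}\min\{\alpha k,\,q\alpha^2k\}.$$

When $2^k\le d$, this $L_q$ space embeds isometrically in $\ell_q^d$. Let $v$ be the constant function $L$. Taking $k=1$ and $z=sLy_1$ gives the lower bound on $\rho(sL;L)$.

For $J_n$, take $k=\min\{n,\lfloor\log_2d\rfloor\}$. Let the $g_i$ consist of $\lfloor n/k\rfloor$ copies of each function $Ly_b$, padded with zeros. By (6), $\mathbb E\|v+\xi_n\|_q\ge L\|1+\alpha X\|_{L_q}$ with $\alpha=1/(2\sqrt{nk})$, which gives the lower bound on $J_n(L)$. □

## 3 Which Classes Admit Fast Rates?

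Now fix a bounded $\mathbf W$, set $L=1$, and let the regularizer be ours to choose. A heavy regularizer can make the problem trivial, so we require $0\le r\le\Delta$. Minimizing $F$ then costs at most $\Delta$ in unregularized loss.

Let $h(v)=\sup_{w\in\mathbf W}\langle v,w\rangle$, and put
$$R_T=\sup\ \mathbb E\,h\Big(\sum_{t\le T}\sigma_tx_t\Big).$$
The supremum is over all $x_t=x_t(\sigma_1,\dots,\sigma_{t-1})$ with $\|x_t\|_*\le1$. Up to a factor of two, $R_T$ is the minimax regret of online linear optimization over $\mathbf W$ [5].

**Theorem 5.** *(i) For any function $r:\mathbf W\to[0,\Delta]$, convex or not, and any $T$ with $R_T\ge16\Delta T$,*
$$M(1)\ge\min\left\{\frac{R_T}{8T}\sqrt{\frac un},\ \ \frac{R_T^2}{256\,T}\cdot\frac u{\Delta n}\right\}.$$

*(ii) If $R_T\le A\sqrt T$ for all $T$, then for each $\Delta>0$ there is a convex $r:\mathbf W\to[0,\Delta]$ such that $\Psi(L)\le4A^2L^2(1+u)/(\Delta n)$ for all $L$, $n$ and $\delta$.*

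Hence a guarantee $M(1)\le Cu/(\Delta n)$ is available for all $\Delta$ and $n$ if and only if $\sup_TR_T^2/T$ is finite. The best $C$ equals this supremum up to a numeric factor.

Even a small gain over the slow rate has an online consequence. If one regularizer achieves $M(1)<2\Delta s$ at a single sample size, then (i) forces $R_T/T<16\Delta$ for every $T\ge2/s$.

*Proof.* (i) The bound $M(1)\ge\rho(s/4;1/4)$ does not use convexity of $r$ (see Lemma 7). Let $\gamma=2\Delta/R_T$. The walk $V_t=\gamma\sum_{i\le t}\sigma_ix_i$ stays in the ball of radius $\gamma T\le1/8$. Since $h-\Delta\le r^*\le h$,
$$\mathbb E\,h(V_T)-\Delta\le\mathbb E\,r^*(V_T)-r^*(0)\le T\rho(\gamma;1/8).$$
Taking the supremum over $(x_t)$ gives $\rho(\gamma;1/8)\ge\Delta/T$.

If $\gamma\le s/4$, convexity of $\Phi_v$ gives $\rho(s/4;1/4)\ge\frac s{4\gamma}\cdot\frac\Delta T$. Otherwise (4) gives $\rho(s/4;1/4)\ge\frac{s^2}{64\gamma^2}\cdot\frac\Delta T$. These are the two terms in the statement.

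(ii) We use Pisier's construction [6], as adapted to online learning in [7, 8]. Let $\tau$ be an integrable stopping time. Split time into the blocks $[2^k,2^{k+1})$. Subadditivity of $h$ gives
$$\mathbb E\,h\Big(\sum_{t\le\tau}\sigma_tx_t\Big)\le\sum_{k\ge0}\Pr(\tau\ge2^k)\,A2^{k/2}\le4A\sqrt{\mathbb E\tau}.$$

Now let $Y=\sum_t\sigma_tz_t$ be any finite sum with predictable $z_t$, and let $V=\mathbb E\sum_t\|z_t\|_*^2$. For $\gamma>0$ put $b_t=\lceil\|z_t\|_*/\gamma\rceil$. Replace each nonzero step by a simple random walk with increments $\pm z_t/b_t$, stopped once it has moved by $\pm z_t$. This takes $b_t^2$ steps on average, each of norm at most $\gamma$. Applying the previous bound and letting $\gamma\to0$ gives
$$\mathbb E\,h(Y)\le4A\sqrt V\le\Delta+\beta V,\qquad\beta=4A^2/\Delta.$$

Define $U(v)=\sup_Y\{\mathbb E\,h(v+Y)-\beta V\}-\Delta$. This function is convex and lower semicontinuous, and $h-\Delta\le U\le h$. Prepending a step $\pm z$ to $Y$ shows that
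$$\tfrac12[U(v+z)+U(v-z)]-U(v)\le\beta\|z\|_*^2.$$
So $r=U^*$ has domain $\mathbf W$, takes values in $[0,\Delta]$, and has conjugate $U$. The claim follows from (5). □

For binary classes the answer is combinatorial. The Littlestone dimension of $\mathcal C\subseteq\{\pm1\}^{\mathcal X}$ is the largest depth of a complete binary tree, labeled by points of $\mathcal X$, in which every path is realized by a member of $\mathcal C$.

**Corollary 6.** *Let $\mathcal C$ be a class on a finite domain with Littlestone dimension $d\ge1$. Let $\mathbf W$ be its convex hull, and let $\Delta\le1/16$. Consider the objective $\mathbb E[1-y\,w(x)]_++r(w)$. The best distribution-free accuracy at confidence $1-\delta$, over all learners and all regularizers with values in $[0,\Delta]$, lies between*
$$\min\Big\{\frac18\sqrt{\frac un},\ \frac{du}{256\,\Delta n}\Big\}\qquad\text{and}\qquad O\Big(\frac{du}{\Delta n}\Big).$$
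*In particular, it is $\Theta(du/(\Delta n))$ for $n\ge d^2u/\Delta^2$.*

*Proof.* Use the supremum norm. On $\mathbf W$ the hinge loss equals $1-y\,w(x)$. Given $\phi$ with $\|\phi\|_1\le1$, one can draw a labeled example with $\mathbb E[y\,e_x]=\phi$. A learner for labeled examples therefore yields an equally accurate learner for linear losses. A shattered tree gives $R_d=d$, so Theorem 5(i) gives the lower bound.

By convexity, the supremum defining $R_T$ may be restricted to $x_t=\pm e_x$, and the signs can be absorbed into the $\sigma_t$. The sequential Rademacher bound of [9] then states that $R_T=O(\sqrt{dT})$. Now apply Theorems 5(ii) and 1(ii). □

For example, thresholds on $N$ points have VC dimension one and Littlestone dimension $\lfloor\log_2(N+1)\rfloor$. Once the latter exceeds $2\sqrt n$, no regularizer with values in $[0,1/16]$ and no learner can improve on the order $1/\sqrt n$.

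## 4 Proof of Main Result

We use the following standard results.

- **(F1)** [10, Proposition 2.1.1] If a set has probability at least $1/2$ under an $n$-fold product measure, the Hamming distance $d$ to that set satisfies $\Pr(d\ge x)\le2e^{-x^2/n}$.
- **(F2)** [11] For a seminorm $N$ and a sum $\zeta=\sum_i\sigma_ig_i$, we have $\mathbb EN(\zeta)^2\le2(\mathbb EN(\zeta))^2$. If $\mathbb EN(\zeta)>0$, the Paley–Zygmund inequality then gives $\Pr(N(\zeta)>\frac12\mathbb EN(\zeta))\ge\frac18$.
- **(F3)** [12, Lemma 5] If $|\psi_i(w)-\psi_i(w')|\le|\chi_i(w)-\chi_i(w')|$ for all $i,w,w'$, then for any function $b$,
$$\mathbb E\sup_w\Big\{b(w)+\sum_i\sigma_i\psi_i(w)\Big\}\le\mathbb E\sup_w\Big\{b(w)+\sum_i\sigma_i\chi_i(w)\Big\}.$$
- **(F4)** [13, 14] The expectation of a convex function of a sum of vectors sampled without replacement is at most its expectation under sampling with replacement.
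- **(F5)** [15, Chapter 2] The two error probabilities of any test between $P$ and $Q$ add up to at least $\frac12e^{-\mathrm{KL}(P\|Q)}$.

**The lower bound** Write $M=M(L)$. A linear loss with $\mathbb E\phi=v$ gives $w$ the excess $e_v(w)=r(w)-\langle v,w\rangle+r^*(v)\ge0$. Therefore, for every $w$,

$$\tfrac12\big[e_{v+z}(w)+e_{v-z}(w)\big]=e_v(w)+\Phi_v(z)\ge\Phi_v(z). \tag{7}$$

**Lemma 7.** $\rho(sL/4;L/4)\le M$.

*Proof.* Let $\|v\|_*\le L/4$ and $\|z\|_*\le sL/4$. Take $\phi=v+3yz/s$, where the sign $y$ has mean $\beta$ or $-\beta$, with $\beta=s/3$. Then $\|\phi\|_*\le L$ and $\mathbb E\phi=v\pm z$. The divergence between the two sample distributions is at most
$$n\beta\log\frac{1+\beta}{1-\beta}\le\tfrac94n\beta^2=\frac u4.$$
By (7), a learner with accuracy below $\Phi_v(z)$ gives a test with both error probabilities at most $\delta$. This contradicts (F5), since $\frac12(\delta/2)^{1/4}>2\delta$. □

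**Lemma 8.** *Let $K=80000$ and $L_1=L/(K+1)$. Then $J_n(L_1/2)\le3M$.*

*Proof.* Fix $v$ with $\|v\|_*\le L_1$. Call $\xi_n$ admissible if all $\|g_i\|_*\le L_1$. Let $t\ge0$ be the least number such that $\Pr(\Phi_v(\xi_n)>t)\le1/10$ for every admissible sum. We first show that $2t\le M$, and we may assume $t>0$.

Let $N$ be the gauge of the symmetric convex set $\{\Phi_v\le t\}$. By convexity, $\Phi_v\le tN$ where $N\le1$, and $\Phi_v\ge tN$ where $N\ge1$. By (F2), every admissible sum has $\mathbb EN(\xi_n)\le2$. By minimality of $t$, some admissible sum has $\Pr(\Phi_v(\xi_n)>t/2)>1/10$, and hence $\mathbb EN(\xi_n)\ge1/20$. Fix its vectors $g_1,\dots,g_n$.

Draw hidden signs $\sigma_{ij}$ for $i\le n$ and $j\le K$. Each example is $\phi=v+K\sigma_{ij}g_i$ for a uniformly random pair $(i,j)$. Given the signs, its mean is $v+\zeta$, where $\zeta=\frac1n\sum_{i,j}\sigma_{ij}g_i$. By (6),
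$$\mathbb EN(\zeta)\ge\sqrt{K/2}\,/\,20=10.$$

Condition on the sampled pairs and on the learner's own randomness. Write $\zeta=\zeta_1+\zeta_2$, where $\zeta_1$ collects the terms of the sampled pairs. Padded with zeros, $\zeta_1$ is admissible, so $\mathbb EN(\zeta_2)\ge8$. By independence and (F2), the event
$$\{\Phi_v(\zeta_1)\le t,\ \ N(\zeta_2)>4\}$$
has probability at least $9/80$.

The point $v\pm\zeta_2/2$ is the midpoint of $v+\zeta_1\pm\zeta_2$ and $v-\zeta_1$. On this event, convexity of $r^*$ therefore gives
$$\Phi_{v+\zeta_1}(\zeta_2)\ge2\Phi_v(\zeta_2/2)-2\Phi_v(\zeta_1)\ge2t.$$
Flipping all unsampled signs preserves both the event and the learner's output. By (7), the excess is at least $2t$ with probability at least $9/160>\delta$. The same then holds for some fixed choice of the hidden signs, so $2t\le M$.

It remains to pass from the quantile $t$ to the mean. For an admissible sum, let $d$ be the Hamming distance from its sign vector to the set $\{\Phi_v(\xi_n)\le t\}$. By (F1), $\mathbb Ed^2\le2n$. We can write $\xi_n=\xi'+z$ with $\Phi_v(\xi')\le t$ and $\|z\|_*\le2L_1d/n$. By (4) and Lemma 7,
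$$\Phi_v(z)\le\Big\lceil\frac d{ns}\Big\rceil^2\rho(2sL_1;3L_1)\le2\Big(1+\frac{d^2}{nu}\Big)M.$$
Since $u>2$, we obtain $\mathbb E\,\Phi_v(\xi_n/2)\le t/2+\frac12\mathbb E\,\Phi_v(z)\le3M$. □

Lemmas 7 and 8 prove part (i), with $c=1/(2K+2)$.

**Localization** For the upper bounds, put
$$G(w)=F(w)-F(w^\star),\qquad H(z)=\sup_{w\in\mathbf W}\{\langle z,w-w^\star\rangle-G(w)\}\ge0,$$
$$I_k(L')=\sup_{\|g_i\|_*\le L'}\mathbb E\,H(\xi_k),\qquad\omega(\gamma)=\sup_{\|z\|_*\le\gamma}H(z).$$
By definition,

$$\langle z,w-w^\star\rangle\le G(w)+H(z),\qquad\gamma\|w-w^\star\|\le G(w)+\omega(\gamma). \tag{8}$$

We also write $\psi_w(\theta)=\ell(w;\theta)-\ell(w^\star;\theta)$, so that $|\psi_w|\le L\|w-w^\star\|$.

**Lemma 9.** *For $L'\ge L$, we have $I_k(L')\le J_k(L')$ and $\omega(\gamma)\le2\rho(\gamma;L')$. This holds whether $J_k$ and $\rho$ are computed from $r$ or from $F$.*

*Proof.* Extend $r$ by $+\infty$ outside $\mathbf W$. By optimality of $w^\star$, there is $v\in\partial r(w^\star)$ such that $-v$ is a subgradient of $\mathbb E\ell$ at $w^\star$. Thus $\|v\|_*\le L$ and $G(w)\ge r(w)-r(w^\star)-\langle v,w-w^\star\rangle$. It follows that
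$$H(z)\le r^*(v+z)-r^*(v)-\langle z,w^\star\rangle.$$
Hence $H(z)+H(-z)\le2\Phi_v(z)$, which gives both claims. When $\Phi$ is computed from $F$, the same inequality holds with $v=0$. □

**Generalized linear losses** Let $\eta=a/4$ and $L'=2L/\eta=8L/a$. Define
$$Z=\sup_w\{(\mathbb E-\hat{\mathbb E})\psi_w-\eta G(w)\}\ge0,$$
where $\hat{\mathbb E}$ is the empirical average. Symmetrization and (F3) give
$$\mathbb EZ\le\mathbb E\sup_w\Big\{\frac2n\sum_i\sigma_i\langle\phi(\theta_i),w-w^\star\rangle-\eta G(w)\Big\}\le\eta I_n(L').$$

The set of samples with $Z\le2\eta I_n(L')$ therefore has probability at least $1/2$. By (F1), with probability at least $1-\delta$, our sample differs from a member of that set in at most $sn$ positions. These changes move $\hat{\mathbb E}\psi_w$ by at most $2sL\|w-w^\star\|$, which is at most $\eta G(w)+\eta\,\omega(sL')$ by (8). Using Lemma 9, for all $w$,
$$G(w)-\big(\hat F(w)-\hat F(w^\star)\big)=(\mathbb E-\hat{\mathbb E})\psi_w\le2\eta G(w)+2\eta\Psi(L').$$
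Part (ii) follows because $\hat F(w^\star)\ge\hat F(\hat w)$ and $1/(1-a/2)\le1+a\le2$.

**General convex losses** Here the individual outputs of the solver may be far from $w^\star$, so we cannot localize them. Instead, we bound the error of each average by the error of a less complete average, and iterate. This requires a comparison of $J_k$ across sample sizes.

**Lemma 10.** *For $k\le n$, $J_k(L)\le\lceil n/k\rceil^2J_n(3L)$.*

*Proof.* Let $b=\lceil n/k\rceil$, and fix $v,g_1,\dots,g_k$ of dual norm at most $L$. Let $Z_1(t),\dots,Z_k(t)$ be independent simple random walks from $0$ with step $1/b$, absorbed at $\pm1$. The process
$$V_t=v+\frac2k\sum_iZ_i(t)\,g_i$$
stays in the ball of radius $3L$. Given the past, each increment has the form $\frac1n\sum_i\sigma_ig_i'$ with $\|g_i'\|_*\le2L$. Hence $\mathbb E\,r^*(V_{b^2})-r^*(v)\le b^2J_n(3L)$.

Let $Z=Z_1(b^2)$. Clearly $\mathbb EZ^2$ is at least the probability of absorption. It also equals the expected number of moves divided by $b^2$, so it is at least the probability of non-absorption. Thus $\mathbb E|Z|\ge\mathbb EZ^2\ge1/2$. By (6), $\mathbb E\,r^*(V_{b^2})\ge\mathbb E\,r^*(v+\xi_k)$. □

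From now on let
$$\eta=a/9,\qquad L'=4L/\eta,\qquad\Psi'=\Psi(3L')=\Psi(108L/a).$$
For $A\subseteq[n]$ of size $m$, let $w_A$ be the solver's output on that subsample, and let $\hat F_A$ be the subsample's empirical objective. For a larger set $B$, let $w_B$ be the average of $w_A$ over the $m$-element subsets $A\subseteq B$. Thus $\bar w=w_{[n]}$.

**Lemma 11.** *Let $B\subseteq[n]$ have size $N\le2m$, and let $D$ be a uniformly random $k$-element subset of $B$, where $1\le k\le N-m$. For every sample,*
$$\frac1N\sum_{i\in B}\big[f(w_{B\setminus i};\theta_i)-f(w^\star;\theta_i)\big]\le\epsilon_{\rm opt}+\eta\,\mathbb E_DG(w_{B\setminus D})+\eta I_k(L').$$

*Proof.* Below, $A$ is a uniformly random $m$-element subset of $B$. Let $w_i^+=\mathbb E_A[w_A\mid i\in A]$, and let $g_i$ be a subgradient of $\ell(\cdot;\theta_i)$ at $w_{B\setminus i}$. Since $w_B=\frac mNw_i^++(1-\frac mN)w_{B\setminus i}$, convexity gives
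$$\begin{aligned}\ell(w_{B\setminus i};\theta_i)&\le\ell(w_i^+;\theta_i)+\langle g_i,w_{B\setminus i}-w_i^+\rangle\\&\le\mathbb E_A[\ell(w_A;\theta_i)\mid i\in A]+\frac Nm\langle g_i,w_{B\setminus i}-w_B\rangle.\end{aligned}$$

Also $r(w_{B\setminus i})\le\mathbb E_A[r(w_A)\mid i\notin A]$. Average both inequalities over $i\in B$. The conditional expectations combine into $\mathbb E_A\hat F_A(w_A)$, which is at most $\frac1N\sum_{i\in B}f(w^\star;\theta_i)+\epsilon_{\rm opt}$.

To handle the remaining term, let $\bar g_D$ and $\bar g_B$ be the means of the $g_i$ over $D$ and $B$. We have
$$\mathbb E_D[w_{B\setminus D}\mid i\in D]=w_{B\setminus i},\qquad\mathbb E_Dw_{B\setminus D}=w_B,\qquad\mathbb E_D\bar g_D=\bar g_B.$$
Together with (8), these identities give
$$\begin{aligned}\frac1m\sum_{i\in B}\langle g_i,w_{B\setminus i}-w_B\rangle&=\frac Nm\,\mathbb E_D\langle\bar g_D-\bar g_B,\ w_{B\setminus D}-w^\star\rangle\\&\le\eta\,\mathbb E_DG(w_{B\setminus D})+\eta\,\mathbb E_DH\Big(\frac N{m\eta}(\bar g_D-\bar g_B)\Big).\end{aligned}$$
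The $g_i$ do not depend on $D$ and have dual norm at most $L$. By (F4) and symmetrization, the last expectation is at most $I_k(2NL/(m\eta))\le I_k(L')$. □

Lemma 11 holds for every sample, so we may average it under any law. We will use the law of the sample conditioned on failure.

**Lemma 12.** *Let $Q$ be the law of the sample conditioned on a permutation-invariant event of probability at least $\delta$. Put $e_t=\mathbb E_QG(w_{[t]})$. For $m\le t\le3n/4$, $e_t$ is finite and*
$$(1-\eta)\,e_t\le\mathbb E_Q\big[f(w_{[t]};\theta_{t+1})-f(w^\star;\theta_{t+1})\big]+6\eta\Psi'.$$

*Proof.* Every output of the solver satisfies $G(w_A)\le\epsilon_{\rm opt}+2L\|w_A-w^\star\|$. By (8), $G(w_A)\le2\epsilon_{\rm opt}+\omega(4L)$, so $e_t$ is finite.

Let $P$ be the law of one example, and let $Q_t$ be the conditional law under $Q$ of $\theta_{t+1}$ given $\theta_1,\dots,\theta_t$. Put $\kappa_t=\mathbb E_Q\mathrm{KL}(Q_t\|P)$. The chain rule gives $\sum_{t<n}\kappa_t\le\log(1/\delta)\le u$.

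Since $Q$ is exchangeable and the divergence is convex, $\kappa_t$ is nondecreasing in $t$. Hence $\kappa_t\le u/(n-t)\le4s^2$. By Pinsker's inequality, the total variation distance $\tau$ between $Q_t$ and $P$ satisfies $\mathbb E_Q\tau^2\le2s^2$.

For $w=w_{[t]}$, inequality (8) gives
$$\begin{aligned}G(w)-\int[f(w;\cdot)-f(w^\star;\cdot)]\,dQ_t&=\int\psi_w\,d(P-Q_t)\\&\le2L\tau\|w-w^\star\|\le\eta G(w)+\eta\,\omega(L'\tau/2).\end{aligned}$$
By Lemma 9 and (4), $\omega(L'\tau/2)\le4\big(1+\tau^2/(4s^2)\big)\Psi'$. This has $Q$-expectation at most $6\Psi'$. □

We can now prove part (iii). Choose an integer $\nu\ge0$ with $n/16<2^\nu\le n/8$. Put $t_{-1}=m$ and $t_j=t_{j-1}+2^j-1$ for $0\le j\le\nu$. Then $t_0=m$, and $t_\nu+1\le m+n/4\le\min\{2m,3n/4\}$.

Apply Lemma 11 with $B=[t_j+1]$ and $k=2^j$, and take expectations under $Q$. By exchangeability, the left side becomes the expectation appearing in Lemma 12, and $\mathbb E_DG(w_{B\setminus D})$ becomes $e_{t_{j-1}}$. Lemmas 9 and 10 give $I_{2^j}(L')\le256\cdot4^{\nu-j}\Psi'$. Therefore

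$$(1-\eta)\,e_{t_j}\le\epsilon_{\rm opt}+\eta\,e_{t_{j-1}}+262\,\eta\,4^{\nu-j}\Psi'. \tag{9}$$

Let $\eta'=\eta/(1-\eta)\le a/8$. We claim that
$$e_{t_j}\le\frac{\epsilon_{\rm opt}}{1-2\eta}+524\,\eta'\,4^{\nu-j}\Psi'.$$
For $j=0$ this follows by rearranging (9), since $t_0=t_{-1}$. The inductive step follows from (9) and $4\eta'\le1/2$.

Finally, $\bar w$ is the average of $w_B$ over all sets $B$ of size $t_\nu$. Convexity gives
$$\mathbb E_QG(\bar w)\le e_{t_\nu}\le(1+a)\epsilon_{\rm opt}+66a\Psi'.$$
The event that $G(\bar w)$ exceeds the right side is permutation invariant. If its probability were at least $\delta$, conditioning on it would contradict this inequality. This completes the proof of Theorem 1. □

## 5 Comparison with Previous Guarantees

Local Rademacher complexities [16] and offset complexities [17] give general upper bounds. Part (ii) of Theorem 1 is a variant of the offset argument, and its role here is to match part (i).

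Earlier lower bounds treat whole families, such as all strongly convex [18] or uniformly convex [19] objectives. Zhu *et al* [20] give a two-point lower bound for individual functions in a gradient oracle model, and Lemma 7 is of that kind. A two-point modulus does not capture the dimension dependence in Corollary 4, which comes from $J_n$. Hiding signs from the learner, as in Lemma 8, is a standard device for slow-rate lower bounds; see [21]. Abernethy *et al* [22] express online regret as a gap in Jensen's inequality, much as $J_n$ is such a gap for $r^*$. We know of no earlier matching bounds for an arbitrary regularizer, and of no earlier version of Corollary 3.

Beyond linear structure, stability gives the rate $1/(\lambda n)$ for exact minimizers [4]. Klochkov and Zhivotovskiy [23] obtain it with high probability up to a factor of $\log n$, and that factor is addressed in [24]. These results require each $f(\cdot;\theta)$ to be strongly convex. Even then, the linear dependence on the optimization error in (2) can fail [25].

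Without curvature in the individual terms, empirical minimizers can need a sample size that grows with the dimension [26, 27, 28]. Known bounds for them under population strong convexity also involve the dimension [29]. Restarted mirror descent [30] uses only population curvature, but it must be given a suitable prox-function for the norm. Corollary 2 has none of these restrictions.

Averaging over subsamples is a form of bagging [31]. Soloff, Barber and Willett [32] show that it stabilizes arbitrary vector-valued algorithms, in terms of the size of the output set. The identities in Lemma 11 are related to theirs. Montasser [33] gives a leave-one-out analysis of bagging for robust classification. Aden-Ali *et al* [34] turn leave-one-out bounds into high-probability bounds by aggregating over sample sizes, and Lemma 12 serves the same purpose. What produces fast rates here is the recursion (9), which replaces the size of the output set by the curvature of $F$.

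Theorem 5(ii) is essentially known [6, 7, 8]. The new direction is part (i), in which a statistical rate forces low adversarial regret. The Littlestone dimension also characterizes private learning [35], where the learner is constrained. In Corollary 6 the learner is unrestricted.

## 6 Summary

The rate at which a regularized convex objective can be minimized is determined by $\Psi$, for every regularizer. Up to numeric factors in the rate and in the Lipschitz constant, it is the same for linear losses as for arbitrary convex ones. Strong convexity is exactly what the $1/(\lambda n)$ guarantee requires of a regularizer. Such regularizers exist exactly for the classes that can be learned online with $\sqrt T$ regret.

These results are statistical. We have not optimized the constants, and the exact half-sample average uses exponentially many solver calls. We leave open how few calls suffice for the guarantee of Theorem 1(iii).
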